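# EXACT AUGMENTATION OF NODE-WEIGHTED STEINER NETWORKS OF BOUNDED DEFICIENCY

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the undirected Node-Weighted Steiner Network problem we seek a minimum-weight subgraph with $r(u,v)$ edge-disjoint $uv$-paths for every two terminals $u,v$. The terminals and the nodes of weight zero induce a network that costs nothing to use. We call the number of paths that this network lacks, summed over all pairs, the *deficiency* of the instance. Nutov [*SIAM J. Comput.*, 39 (2010), pp. 3001–3022] solved the case of deficiency 1 by a shortest-path computation. We prove that the problem can be solved exactly in polynomial time for every fixed deficiency, with no bound on the requirements, the weights, or the size of the solution. For uniform requirements, it suffices that a fixed number of arbitrary new edges would make the free network feasible. The proof rests on an uncrossing theorem for residual networks and on a recursive decomposition of an optimal solution. For node-connectivity, and for directed graphs, deficiency 2 is already NP-hard.

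**Key words.** Steiner networks, node-weights, connectivity augmentation, uncrossing, exact algorithms

**AMS subject classifications.** 05C40, 05C85, 68Q25, 90C27

## 1. Introduction.

### 1.1. The problem and previous work.

Let $\lambda_J(u,v)$ be the edge-connectivity between $u$ and $v$ in a graph $J$.

**Node-Weighted Steiner Network (NWSN).**
*Instance:* An undirected multigraph $G=(V,E)$, nonnegative integer node-weights $w$, a set $U\subseteq V$ of terminals, and a requirement $r(u,v)$ for each pair of terminals.
*Objective:* Among the subgraphs $J$ that contain $U$ and have $\lambda_J(u,v)\ge r(u,v)$ for all pairs, find one of least node-weight.

The edge-weighted version has a 2-approximation [8]. For node-weights, Nutov [13] obtained the ratio $O(r_{\max}\log|U|)$ and showed that already one pair with a large requirement captures the Densest $\ell$-Subgraph problem. He also observed that a large requirement alone does not make an instance hard. If $k-1$ of the $k$ required $st$-paths are free, then the last one can be added optimally [13, Proposition 6.2].

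This suggests measuring an instance by the connectivity that is missing. Every solution contains $U$, so we give the terminals weight zero. Let $V_0$ be the set of nodes of weight zero, and call $H=G[V_0]$ the *free network*. The *deficiency* of the instance is

$$d=\sum_{\{u,v\}\subseteq U}\max\{0,\ r(u,v)-\lambda_H(u,v)\}.$$

We ask whether NWSN is polynomial for every fixed $d$.

Bounding $d$ does not bound the size of a solution. One augmenting path may alternate arbitrarily often between new nodes and rerouted parts of $H$. Moreover, each pair has its own directed residual network, while all pairs share the nodes that are bought. For two unrelated residual networks this sharing is NP-hard (see section 6).

The exact algorithms known to us bound other parameters. For $0,1$ requirements one can bound the number of terminals [5]. Feldmann, Mukherjee, and van Leeuwen [6] give a fixed-parameter algorithm for edge-weighted Steiner Network in terms of the number of edges in the solution. Marx and Végh [12] and Korhonen and Thorup [9] treat global connectivity augmentation in terms of the number of links bought. Closest to our work, Belgi and Nutov [1] find $k$ internally disjoint $st$-paths of minimum activation cost in time $n^{O(k)}$. They also announce an exact algorithm for a fixed number of edge-disjoint $st$-paths [2]. We have not seen [2], which may cover our problem for a single pair. Our subject is the case of several pairs with unbounded requirements.

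### 1.2. Our results.

Weights are encoded in binary, and parallel edges are listed individually.

**THEOREM 1.1.** *There is a computable function $f$ such that an* NWSN *instance $I$ of deficiency $d$ can be solved exactly in deterministic time $|I|^{f(d)}$.*

For uniform requirements, the number of deficient pairs need not be bounded.

**THEOREM 1.2.** *Fix an integer $p$. Then* NWSN *is solvable in polynomial time on the instances in which all requirements equal the same number $k$ (part of the input), and in which they could be met by adding to $H$ at most $p$ edges, not necessarily edges of $G$.*

Both theorems also allow edge-weights, since an edge of positive weight can be subdivided by a node of that weight. Such an edge then does not belong to $H$.

The next theorem shows that Theorem 1.1 is specific to undirected edge-connectivity. Its proof is a simple use of the padding technique of [3, 10]. In particular, Cheriyan et al. [3] already proved APX-hardness for directed graphs with one root and two sinks.

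**THEOREM 1.3.** *The variant of* NWSN *with internally disjoint paths, and the variant with edge-disjoint paths in directed graphs, are NP-hard even for deficiency 2 and weights in $\{0,1\}$.*

*Remark.* The exponent in Theorem 1.1 must grow with $d$ unless FPT = W[1]. The reduction in [13, section 6], with $k=\ell^2$, decides whether a bipartite graph contains $K_{\ell,\ell}$, and this is W[1]-hard [11]. Our exponent is very large, and we have not tried to reduce it.

The algorithm follows a scheme of Belgi and Nutov [1]; see also Zhao and Xiao [16]. It lists polynomially many regions, keeps one lightest partial solution for each region and boundary, and merges solutions of overlapping regions. Lemma 4.1 below is also adapted from [1]. There, the regions approximate intervals of one linear order of the optimal solution. We have no such order, and we replace it by two results. The first (Theorem 2.1) prunes the residual networks so that a set that is almost closed in one residual network is almost closed, in one of the two directions, in every pruned network. The second (Theorem 3.1) covers an optimal solution, at every scale of weights, by cells whose complexity does not grow from one scale to the next.

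These two results are proved in sections 2 and 3. Sections 4, 5, and 6 contain the proofs of Theorems 1.1, 1.2, and 1.3.

## 2. Uncrossing residual networks.

### 2.1. Patterns and excess.

We assume that $G$ meets the requirements and that $d\ge1$. A quantity is *bounded* if it is at most a computable function of $d$, and *polynomial* means polynomial of bounded degree. Write $x^+=\max\{x,0\}$ and $[x]=\min\{x^+,1\}$. For a nonnegative vector $\alpha$ on $V$, write $|\alpha|=\alpha(V)$.

Nodes outside $V_0$ are *paid*. A set $Y$ of paid nodes is *feasible* if $G[V_0\cup Y]$ meets the requirements. Replace the weight $w(v)$ of the $i$th paid node by $2^{|V|}w(v)+2^{i-1}$. This preserves strict comparisons and gives distinct sets of paid nodes distinct weights. Let $Y^*$ be the unique optimum.

Let $T$ be the set of terminals that belong to a pair with $r(u,v)>\lambda_H(u,v)$; thus $|T|\le 2d$. A *pattern* is a subset of $T$. For a pattern $A$ put

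$$r(A)=\max\{r(u,v):u\in A,\ v\in T-A\},\qquad \lambda(A)=\min\{\deg_H(X):X\subseteq V_0,\ X\cap T=A\}.$$

Here $r(\emptyset)=r(T)=0$, and $\deg_H(X)$ counts the edges of $H$ leaving $X$. Clearly $r(A)\le\lambda(A)+d$. The function $r$ is symmetric and weakly supermodular [7]. In other words, for all patterns $A,B$ there is $B'\in\{B,T-B\}$ with

$$r(A)+r(B')\le r(A\cap B')+r(A\cup B'). \tag{1}$$

Let $\mathcal A$ be the family of patterns with $d_A:=r(A)-\lambda(A)>0$, and let $q=|\mathcal A|\le 4^d$.

For every pattern $C$, fix an integral maximum flow $\varphi_C$ from $C$ to $T-C$ in $H$ with unit capacities. We take $\varphi_C(uv)=-\varphi_C(vu)$, with value zero on edges outside $H$, and $\varphi_\emptyset=\varphi_T=0$. The *slack* of a set $X\subseteq V_0$ with $X\cap T=C$ is

$$\sigma(X):=\deg_H(X)-\lambda(C)=\sum_{uv\in E(H),\ u\in X,\ v\notin X}\bigl(1-\varphi_C(uv)\bigr). \tag{2}$$

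For $A\in\mathcal A$, the *residual network* $D_A$ has $1-\varphi_A(uv)$ arcs from $u$ to $v$ for each orientation $uv$ of each edge of $G$. We also give it $|E|$ parallel *terminal arcs* from $u$ to $v$ whenever $u\neq v$ both lie in $A$ or both lie in $T-A$. By the max-flow min-cut theorem, $Y$ is feasible if and only if, for every $A\in\mathcal A$, the digraph $D_A[V_0\cup Y]$ has $d_A$ arc-disjoint paths from $A$ to $T-A$. Such paths can be chosen to avoid terminal arcs. Alternatively, using terminal arcs, they can be chosen to share any prescribed ends in $A$ and in $T-A$.

An arc $uv$ has *length* $\ell(uv)=w(u)+w(v)$.

**DEFINITION 2.1.** *The* excess *of a function $g:V\to[0,1]$ in a digraph $D$ at scale $\rho>0$ is*

$$\operatorname{ex}_{D,\rho}(g)=\sum_{uv\in D}\bigl(g(v)-g(u)-\ell(uv)/\rho\bigr)^+ .$$

The excess does not increase when $\rho$ decreases. The excess of $g$ in the reverse of $D$ equals the excess of $1-g$ in $D$. For $c\ge1$ and real $t$, we have

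$$\operatorname{ex}_{D,\rho/c}([cg-t])\le c\cdot\operatorname{ex}_{D,\rho}(g). \tag{3}$$

**THEOREM 2.1 (the uncrossing theorem).** *In polynomial time one can list systems $(N_A,b_A)_{A\in\mathcal A}$, where $N_A$ is a spanning subgraph of $D_A$ and $b_A\in\mathbb Z^V$, such that at least one system has the following properties.*

(i) *For every $A$, the digraph $N_A[V_0\cup Y^*]$ contains a union $\Psi_A$ of at most $d$ arc-disjoint simple paths whose net outflow vector is $b_A$.*

(ii) *If $N_A[V_0\cup Y]$ contains an arc set with net outflow vector $b_A$ for every $A$, then $Y$ is feasible.*

(iii) *For all $A,B\in\mathcal A$, $g:V\to[0,1]$, and $\rho>0$,*

$$\min\{\operatorname{ex}_{N_A,\rho}(g),\ \operatorname{ex}_{N_A,\rho}(1-g)\}\le 2\operatorname{ex}_{D_B,\rho}(g)+6d.$$

*This also holds if lengths are computed from any other nonnegative weights that vanish on $V_0$.*

### 2.2. Fans.

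Fix $A\in\mathcal A$. For any pattern $C$, the difference $\varphi_C-\varphi_A$ is an integral flow in $D_A[V_0]$. It uses $(\varphi_C(uv)-\varphi_A(uv))^+$ of the $1-\varphi_A(uv)$ arcs from $u$ to $v$ that come from the edge $uv$. Decompose it into arc-disjoint cycles and paths between terminals.

If $C\subseteq A$, the paths that start in $A$ form the *source fan* of $C$. If $C\supseteq A$, the paths that end in $T-A$ form the *sink fan* of $C$. There are boundedly many fans, and the paths of any one fan are arc-disjoint.

We will delete almost all paths of every fan. The following variant of Pym's linkage theorem [14] justifies this; for the stable matching argument, cf. [4].

**LEMMA 2.2.** *Let $P_1,\dots,P_k$ be arc-disjoint trails from $A$ to $T-A$, and let $\mathcal Q$ be a family of arc-disjoint paths starting in $A$. There are a subfamily $\mathcal Q'$ of size at most $k$ and arc-disjoint trails $P'_1,\dots,P'_k$ from $A$ to $T-A$ with the following property. Each $P'_i$ is a possibly empty prefix of a path of $\mathcal Q'$, followed by a suffix of $P_i$ that uses no arc of a path of $\mathcal Q-\mathcal Q'$.*

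*Proof.* Each $P_i$ scans its arcs from last to first. On reaching an arc of some $Q\in\mathcal Q$, it offers that arc to $Q$ and waits. The path $Q$ holds the offered arc that is earliest on $Q$ and rejects all others. A rejected trail resumes its scan.

At the end, let $\mathcal Q'$ consist of the paths holding an arc. These are at most $k$ paths, and they include every path that received an offer. If $Q$ holds the arc $e$ of $P_i$, let $P'_i$ follow $Q$ up to $e$ and then follow $P_i$. If no arc of $P_i$ is held, let $P'_i=P_i$.

Every arc of $Q$ in a retained suffix was offered to $Q$, so it is not earlier than the arc that $Q$ holds. Hence the prefixes are arc-disjoint from the suffixes, and the lemma follows. ∎

### 2.3. Proof of Theorem 2.1.

Take $d_A$ arc-disjoint simple paths from $A$ to $T-A$ in $D_A[V_0\cup Y^*]$ that use no terminal arcs. Apply Lemma 2.2 with each source fan in turn, and then its mirror image with each sink fan. In each fan, call the at most $d$ paths of $\mathcal Q'$ *spared*.

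Each resulting trail consists of boundedly many subpaths of fan paths, which we call *reserved*, and at most one subpath of an original path. Let $\Psi_A$ be the union of the latter subpaths, and let $b_A$ be its net outflow vector. Obtain $N_A$ from $D_A$ by deleting the terminal arcs, the reserved arcs, and, for each fan, the arcs of its paths that are not spared.

The spared paths, the reserved subpaths, and $b_A$ admit polynomially many choices, and we list them all. The arcs of $\Psi_A$ were retained at every step, which gives (i). Any arc set in $N_A$ with net outflow $b_A$ forms, together with the reserved arcs, a flow of value $d_A$ from $A$ to $T-A$. The reserved arcs lie inside $V_0$, which gives (ii).

For (iii), fix $A,B\in\mathcal A$ and choose $B'$ as in (1).

**LEMMA 2.3.** *If $S\subseteq V_0$ and $S\cap T=B'$, then at most $2\sigma(S)+6d$ arcs of $N_A[V_0]$ leave $S$.*

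*Proof.* Choose $X\subseteq V_0$ with $X\cap T=A$ and $\sigma(X)=0$. Let $e$ be the number of edges of $H$ between $X-S$ and $S-X$. Since $\lambda(A)<r(A)$ and $\lambda(B')<r(B')$, inequality (1) gives

$$\deg_H(X\cap S)+\deg_H(X\cup S)+2e=\deg_H(X)+\deg_H(S)\le\lambda(A\cap B')+\lambda(A\cup B')+2d+\sigma(S).$$

Thus

$$\sigma(X\cap S)+\sigma(X\cup S)+2e\le\sigma(S)+2d. \tag{4}$$

Let $Z=X\cap S$ and $C=A\cap B'$. By (2), the flow $\varphi_C-\varphi_A$ uses all but at most $\sigma(Z)$ of the nonterminal arcs of $D_A[V_0]$ that leave $Z$. Also by (2), it uses at most $\sigma(Z)$ arcs that enter $Z$. A path or cycle of its decomposition leaves $Z$ at most as often as it enters $Z$, with one extra exit allowed for a path that starts in $Z$. Such a path belongs to the source fan of $C$, so it has no arc in $N_A$ unless it is spared. Therefore at most $2\sigma(Z)+d$ arcs of $N_A[V_0]$ leave $Z$.

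The same bound holds for $Z=X\cup S$ and $C=A\cup B'$. In this case a path with an extra exit ends outside $Z$, so it belongs to the sink fan of $C$.

An arc leaving $S$ leaves $X\cap S$, or leaves $X\cup S$, or is one of at most $2e$ arcs from $S-X$ to $X-S$. Adding the three bounds and applying (4) proves the lemma. ∎

For any $S\subseteq V_0$, let $o(S)$ be the number of arcs of $D_B[V_0]$ leaving $S$. If $S\cap T=B$, then $o(S)=\sigma(S)$. Otherwise $o(S)\ge\deg_H(S)$: either $S$ splits $B$ or $T-B$ and is left by $|E|$ terminal arcs, or the net outflow of $\varphi_B$ from $S$ is nonpositive.

Suppose that $B'=B$. Each edge gives two arcs, so Lemma 2.3 and the last paragraph show that at most $2o(S)+6d$ arcs of $N_A[V_0]$ leave any $S\subseteq V_0$. Integrate this over the sets $S=\{v\in V_0:g(v)\le\theta\}$, $0\le\theta\le1$. Since arcs inside $V_0$ have length zero, we obtain the inequality in (iii) for $g$, restricted to these arcs.

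If $B'=T-B$, apply Lemma 2.3 to $V_0-S$. This bounds the arcs entering $S$ and gives the restricted inequality for $1-g$.

Finally, an edge with a paid end appears in $D_B$ once in each direction, with equal lengths, and in $N_A$ at most once in each direction. Its contribution to either excess in $N_A$ is therefore at most its contribution to $\operatorname{ex}_{D_B,\rho}(g)$. This establishes (iii), and with it Theorem 2.1. ∎

## 3. Decomposition of an optimal solution.

### 3.1. Cells.

Fix a system and paths $\Psi_A$ as in Theorem 2.1. By (i), (ii), and optimality, every node of $Y^*$ lies on one of these paths. The objects in this section depend on $Y^*$ and are used only in the analysis. We use the bounded constants

$$\delta=\frac1{4qd},\quad \kappa_0=d+q\Bigl(17d+\frac{4d}\delta\Bigr),\quad \Gamma=\frac6\delta\Bigl(\kappa_0+\frac1\delta\Bigr),\quad \kappa=2\Gamma+6d,\quad K=\frac{64q^2\kappa}{\delta}.$$

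For a digraph $D$, obtain $D^*$ by adding two arcs $uv,vu$ *of length zero* for each arc $uv$ of each $\Psi_A$. Then

$$\operatorname{ex}_{D^*,\rho}(g)=\operatorname{ex}_{D,\rho}(g)+\operatorname{var}(g),\qquad\text{where}\quad \operatorname{var}(g)=\sum_{A\in\mathcal A}\ \sum_{uv\in\Psi_A}|g(v)-g(u)|.$$

The *mass* of a node at scale $\rho$ is $m_\rho(v)=\min\{1,w(v)/\rho\}$ if $v\in Y^*$, and zero otherwise.

**DEFINITION 3.1.** *A* cell *at scale $\rho$ is a function $\chi:V\to[0,1]$ together with a representation*

$$\chi=\min\{a_A,\,1-c_A\},\qquad a_A,c_A:V\to[0,1],$$

*for every $A\in\mathcal A$. Its* plateau *is $\{\chi=1\}$, its* support *is $\{\chi>0\}$, and its* complexity *is*

$$\sum_{A\in\mathcal A}\bigl(\operatorname{ex}_{N_A^*,\rho}(a_A)+\operatorname{ex}_{N_A^*,\rho}(c_A)\bigr).$$

*The cell is* small *if its complexity is at most $K$ and $m_{4\rho}(\{\chi>0\})\le\Gamma$.*

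Informally, in every network $N_A$ a cell is the part between two almost closed sets, with blurred boundaries. The two sets may depend on $A$.

**THEOREM 3.1 (the cell decomposition theorem).** *There is a bounded number $M$ such that, for every small cell $\chi$ at scale $\rho$, the set $\{\chi\ge1/2\}$ is covered by the plateaus of at most $M$ small cells at scale $\rho/2$.*

### 3.2. Ramps.

We will cut cells along functions that are almost monotone in all pruned networks at once.

**DEFINITION 3.2.** *A function $g:V\to[0,1]$ is a* ramp *at scale $\rho$ if, for every $A\in\mathcal A$, one of $g,1-g$ has excess at most $\kappa$ in $N_A^*$ at scale $\rho$.*

If $g$ is a ramp, so is $1-g$. Let $\mathcal D$ consist of the $q$ digraphs $D_B^*$ and their $q$ reverses. Theorem 2.1(iii) implies the following.

**FACT 3.2.** *If $\operatorname{ex}_{D,\rho}(g)\le\Gamma$ for some $D\in\mathcal D$, then $g$ is a ramp at scale $\rho$.*

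The optimality of $Y^*$ provides a ramp that splits any sufficiently heavy part of it.

**LEMMA 3.3.** *Let $0\le\alpha\le m_\rho$ and $|\alpha|\ge1/\delta$, and put $\Lambda=\delta\rho|\alpha|\ge\rho$. There are $B\in\mathcal A$ and $g:V\to[0,1]$ such that*

$$\operatorname{ex}_{D_B^*,\Lambda}(g)\le\kappa_0,\qquad \alpha(\{g=0\})\ge\delta|\alpha|,\qquad\alpha(\{g=1\})\ge\delta|\alpha|.$$

*In particular, $g$ is a ramp at scale $\rho$.*

*Proof.* Put $\omega=\rho\alpha$ on $Y^*$ and $\omega=w$ elsewhere. Only weights in $Y^*$ have been lowered, so $Y^*$ is also optimal for $\omega$. Its new weight is $\rho|\alpha|$.

For each $B\in\mathcal A$, choose $s\in B$ and $t\in T-B$. Take an integral minimum-cost $st$-flow of value $d_B$ in $D_B$, where each arc $uv$ has capacity 1 and cost $\omega(v)$. The paid nodes of these $q$ flows form a feasible set. Hence one flow costs at least $\rho|\alpha|/q=4d\Lambda$. Fix its $B,s,t$. By linear programming duality, there is $\pi:V\to\mathbb R$ with $\pi(s)=0$ and

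$$d_B\,\pi(t)-\sum_{uv\in D_B}\bigl(\pi(v)-\omega(v)-\pi(u)\bigr)^+\ge4d\Lambda. \tag{5}$$

Define the possibly empty intervals

$$I_{uv}=[\pi(u),\,\pi(v)-\omega(v)),\qquad J_v=[\pi(v)-\omega(v),\,\pi(v)).$$

Let $\Theta$ be the set of points of $[0,\pi(t))$ that lie in $I_{uv}$ for fewer than $d_B$ arcs $uv$. By (5), $\Theta$ has measure at least $4\Lambda$.

For $\theta\in\Theta$, every $st$-path has an arc $uv$ with $\pi(u)\le\theta<\pi(v)$, and then $\theta\in I_{uv}\cup J_v$. There are $d_B$ arc-disjoint $st$-paths inside $V_0\cup Y^*$, and $J_v$ is empty for $v\in V_0$. Thus the intervals $J_v$ with $v\in Y^*$ cover $\Theta$.

Let $F(x)$ be the measure of $\Theta\cap(-\infty,x)$, and put $g(v)=[F(\pi(v))/\Lambda-2]$. For $v\in Y^*$, the interval $J_v$ has length $\rho\alpha(v)\le\Lambda$. So $g(v)=0$ if $J_v$ meets $\{\theta\in\Theta:F(\theta)\le\Lambda\}$, and $g(v)=1$ if $J_v$ meets $\{\theta\in\Theta:F(\theta)\ge3\Lambda\}$. Both sets have measure at least $\Lambda$. Therefore $\{g=0\}$ and $\{g=1\}$ each have $\alpha$-value at least $\Lambda/\rho=\delta|\alpha|$.

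It remains to bound the excess. The set $\Theta'=\{\theta\in\Theta:2\Lambda\le F(\theta)\le3\Lambda\}$ has measure $\Lambda$. For each arc $uv$, the quantity $\Lambda(g(v)-g(u))$ is at most $\omega(v)$ plus the measure of $\Theta'\cap I_{uv}$. Hence $\operatorname{ex}_{D_B,\Lambda}(g)\le d$, even with lengths computed from $\omega\le w$.

With these lengths, Theorem 2.1(iii) shows that one of $g,1-g$ has excess at most $8d$ in $N_A$ at scale $\Lambda$. Each path of $\Psi_A$ has length at most $2\rho|\alpha|=2\Lambda/\delta$. So the increases of that function along $\Psi_A$ total at most $8d+2d/\delta$, and its decreases total at most $d$ more. This gives $\operatorname{var}(g)\le q(17d+4d/\delta)$, as required. ∎

Each cut will add to the complexity of a cell. To compensate, we also split the complexity itself, as one splits the boundary when approximating treewidth [15]. The next lemma says that if this fails, then the complexity is concentrated at a place that can be enclosed by a new cell.

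**LEMMA 3.4.** *For every probability distribution $\mu$ on $V$ and every $\rho>0$, at least one of the following holds.*

(a) *Some ramp $g$ at scale $\rho$ has $\mu(\{g=0\})\ge\delta/4$ and $\mu(\{g=1\})\ge\delta/4$.*

(b) *There are ramps $g_D$, $D\in\mathcal D$, at scale $\rho$ such that $\mu(\{g_D=0\})\ge1/2$ for each $D$, and $m_\rho\bigl(\bigcap_D\{g_D<1\}\bigr)\le\Gamma$.*

*Proof.* Consider the vectors $0\le y\le m_\rho$ for which every $D\in\mathcal D$ has a supply vector $0\le z_D\le2\Gamma\mu$ and a fractional flow $0\le x_D\le1$ such that

- the net outflow vector of $x_D$ is $z_D-y$, and
- the total length $\sum_e\ell(e)x_D(e)$ is at most $\rho|y|$.

These conditions define a nonempty polytope. Choose a solution with $|y|$ maximum. Note that $|z_D|=|y|$, and that every function $g$ satisfies

$$\sum_{uv\in D}x_D(uv)\bigl(g(v)-g(u)\bigr)=\sum_v\bigl(y(v)-z_D(v)\bigr)g(v). \tag{6}$$

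*Case 1: $|y|\le\Gamma$.* The set $S_D=\{v:z_D(v)<2\Gamma\mu(v)\}$ has $\mu(S_D)\ge1/2$. Form a digraph from the arcs with $x_D<1$, with their lengths, and the reverses of the arcs with $x_D>0$, with length zero. Put $g_D(v)=[\operatorname{dist}(S_D,v)/\rho]$ in this digraph.

Arcs with $x_D<1$ contribute nothing to $\operatorname{ex}_{D,\rho}(g_D)$, and $g_D$ does not decrease along arcs with $x_D>0$. By (6), the excess is at most $|y|\le\Gamma$, so $g_D$ is a ramp.

Suppose that $g_D(v)<1$ for all $D$ and that $y(v)<m_\rho(v)$. Then in every $D$ we can send the same small extra amount from $S_D$ to $v$ along a shortest path. This increases $|y|$ and preserves all the conditions, a contradiction. Hence $m_\rho=y$ on $\bigcap_D\{g_D<1\}$, and (b) holds.

*Case 2: $|y|>\Gamma$.* Apply Lemma 3.3 with $\alpha=y$ to obtain $B,g,\Lambda$. Let $D=D_B^*$ and $g'=[3g-2]$. By (3), $\operatorname{ex}_{D,\Lambda/3}(g')\le3\kappa_0$. The left side of (6) for $g'$ is therefore at most

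$$3\kappa_0+3\rho|y|/\Lambda=3\kappa_0+3/\delta=\delta\Gamma/2.$$

It follows that

$$2\Gamma\,\mu(\{g>2/3\})\ge\sum_v z_D(v)g'(v)\ge\delta|y|-\delta\Gamma/2\ge\delta\Gamma/2 .$$

So $\mu(\{g>2/3\})\ge\delta/4$. The same argument for $1-g$ and the reverse of $D$ gives $\mu(\{g<1/3\})\ge\delta/4$. Since $\Lambda/3\ge\rho$ and $3\kappa_0\le\Gamma$, the function $[3g-1]$ is a ramp at scale $\rho$, and it satisfies (a). ∎

### 3.3. Proof of Theorem 3.1.

The complexity of a cell is a sum of terms indexed by arcs. The *load* of a node $v$ is the sum of the terms whose arc has head $v$.

**LEMMA 3.5.** *Let $\chi$ be a cell at scale $\rho$, and let $g$ be a ramp at scale $4\rho$. Then $\chi|g:=\min\{\chi,[4g-1]\}$ is a cell at scale $\rho$ whose complexity is at most $8q\kappa$ plus the load of $\chi$ on $\{g>0\}$. Its plateau is $\{\chi=1,\ g\ge1/2\}$, and its support is $\{\chi>0,\ g>1/4\}$.*

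*Proof.* Fix $A$. If $g$ has excess at most $\kappa$ in $N_A^*$ at scale $4\rho$, put

$$a'_A=\min\{a_A,[4g-1]\},\qquad c'_A=\min\{c_A,[4g]\}.$$

Otherwise $1-g$ has this property, and we put

$$a'_A=\max\{a_A,1-[4g]\},\qquad c'_A=\max\{c_A,1-[4g-1]\}.$$

Checking $g\le1/4$ and $g>1/4$ separately shows that $\min\{a'_A,1-c'_A\}=\chi|g$ in both cases.

Each new function is the minimum or maximum of an old function and an auxiliary function. By (3), the auxiliary function has excess at most $4\kappa$ at scale $\rho$. Along any arc, the increment of the new function is at most the larger of the two increments. So the new term of the arc is at most its old term plus its auxiliary term.

If the head $v$ has $g(v)=0$, the old term can be omitted. In the first case the new function vanishes at $v$. In the second case it equals the auxiliary function at $v$ and is at least the auxiliary function at the tail. Summing over the $2q$ functions gives the bound on the complexity. The plateau and the support are read off the definition. ∎

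Now let $\chi$ be a small cell at scale $\rho$. By (3),

$$[2\chi]=\min\{[2a_A],\,1-[2c_A-1]\}$$

is a cell at scale $\rho/2$ of complexity at most $2K$. Its plateau is $\{\chi\ge1/2\}$, and its support has $m_{2\rho}$-mass at most $2\Gamma$. Starting from this cell, we repeatedly replace a cell by cells whose plateaus cover its plateau. All cells have scale $\rho/2$, and all ramps and masses have scale $2\rho$.

*Reducing the mass.* If the support of a cell $\eta$ has mass greater than $\Gamma$, apply Lemma 3.3 to the mass restricted to this support. Replace $\eta$ by $\eta|g$ and $\eta|(1-g)$. In each, the mass drops by a factor of $1-\delta$ or better, and the complexity grows by at most $8q\kappa$. After at most $1/\delta$ levels, all supports have mass at most $\Gamma$, and all complexities are at most $2K+8q\kappa/\delta\le3K$.

*Reducing the complexity.* If a cell $\eta$ has complexity $c>K$, apply Lemma 3.4 to its load divided by $c$.

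In case (a), replace $\eta$ by $\eta|g$ and $\eta|(1-g)$.

In case (b), replace $\eta$ by the $2q$ cells $\eta|g_D$ and one new cell. The new cell is obtained from the constant cell $1$, which has complexity zero, by applying Lemma 3.5 with all the ramps $1-g_D$ in turn. Its plateau is $\bigcap_D\{g_D\le1/2\}$, so the plateau of $\eta$ remains covered. Its complexity is at most $16q^2\kappa\le K$, and its support has mass at most $\Gamma$. Thus the new cell is small.

In both cases, each cell obtained by cutting $\eta$ has its support inside that of $\eta$. Its complexity is at most $(1-\delta/4)c+8q\kappa\le c-1$.

The whole process has bounded depth and bounded branching, and it ends with small cells. This proves Theorem 3.1. ∎

## 4. Algorithm for bounded deficiency (proof of Theorem 1.1).

### 4.1. Listing the regions.

We now approximate the cells by sets that can be listed without knowing $Y^*$. Let $\varepsilon=1/100$. The first step is the path-reversal argument of [1, section 3].

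**LEMMA 4.1.** *Given a digraph $N$ on $V$ with nonnegative lengths and a scale $\rho$, one can list in polynomial time a family of sets with the following property. Suppose that $\operatorname{ex}_{N,\rho}(g)\le K$, and that $P$ is a path in $N$ of length at most $\varepsilon\rho$ on which $g\le t$. Then some listed set contains $V(P)$ and is contained in $\{g<t+2\varepsilon\}$.*

*Proof.* Try every sequence of at most $K/\varepsilon$ ordered pairs of nodes, starting from $N$ each time. For each pair in turn, take a shortest path joining it in the current digraph, with fewest arcs among shortest paths, and reverse its arcs. Discard the sequence if there is no such path. A reversed arc has length zero, and it regains its length if reversed again. At the end, list for every node the set of nodes at distance at most $\varepsilon\rho$ from it.

Let $S=\{g\le t\}$ and $S'=\{g\ge t+2\varepsilon\}$, and consider the following sequence. While the current digraph has a path from $S$ to $S'$ of length at most $\varepsilon\rho$, choose a pair in $S\times S'$ that minimizes the length of a joining path, and subject to that its number of arcs. The path then reversed has only its first node in $S$, so no arc of $P$ is ever reversed.

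After $j$ steps, the reversed arcs, read in their original directions, form a flow of value $j$ from $S$ to $S'$ of length at most $j\varepsilon\rho$. Summing the increments of $g$ over these arcs gives $2\varepsilon j\le K+\varepsilon j$. Hence $j\le K/\varepsilon$, and this sequence is among those tried. At its end, the set listed for the first node of $P$ contains $V(P)$ and avoids $S'$. ∎

**LEMMA 4.2.** *Given the networks $N_A$ and a scale $\rho$, one can list in polynomial time a family $\mathcal R_\rho$ of subsets of $V$, called* regions, *with the following property. For every small cell $\chi$ at scale $\rho$, there is $R(\chi)\in\mathcal R_\rho$ such that*

$$Y^*\cap\{\chi=1\}\subseteq R(\chi)\subseteq\{\chi\ge1/2\}, \tag{7}$$

*and the sets $\Psi_A$ together have at most $K'$ arcs with exactly one end in $R(\chi)$. Here $K'$ is bounded.*

*Proof.* Let $n_0=qd+(K+8qd\Gamma)/\varepsilon$. Apply Lemma 4.1 to every $N_A$ and to its reverse, and let $\mathcal B$ be the union of the resulting families. Try every list of at most $n_0$ pairs $(L,t_L)$, where $L$ is an intersection of four members of $\mathcal B$ and $t_L\in\{0,\varepsilon,\dots,1\}$.

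For each list, use linear programming to look for functions $\xi:V\to[0,1]$ and $p_A:V\to[0,2]$ such that

$$|\xi(v)-t_L|\le4\varepsilon\qquad\text{for every listed }L\text{ and }v\in L, \tag{8}$$

$$\sum_{uv\in N_A}\bigl(|\xi(v)-\xi(u)|+p_A(v)-p_A(u)-4\ell(uv)/\rho\bigr)^+\le2K\qquad\text{for every }A. \tag{9}$$

If a solution exists, fix one, and put into $\mathcal R_\rho$ all the sets $R_\theta=\{v\in\bigcup L:\xi(v)>\theta\}$. There are at most $|V|+1$ such sets for each list.

Let $\chi$ be a small cell. Give an arc $uv$ of $\Psi_A$ the *size*

$$|a_A(v)-a_A(u)|+|c_A(v)-c_A(u)|,$$

increased by $\min\{1,\ell(uv)/\rho\}$ if both its ends lie in the support. The displayed terms total at most $K$, by the definition of $N_A^*$. The additional terms total at most $8\Gamma$ on each path, since $m_\rho\le4m_{4\rho}$.

Scan each path, and remove an arc whenever the size accumulated since the last removal exceeds $\varepsilon$. This removes at most $n_0$ arcs and leaves at most $n_0$ *segments*, each of size at most $\varepsilon$. A segment may be a single node. Call a segment *inner* if it lies in the support. Inner segments have length at most $\varepsilon\rho$, and $\chi\le\varepsilon$ on all other segments.

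Let $P$ be an inner segment of $\Psi_A$ with first node $x$. Apply Lemma 4.1 to $a_A$ and $c_A$ in $N_A$, and to $1-a_A$ and $1-c_A$ in the reverse of $N_A$. The intersection $L$ of the four resulting sets contains $V(P)$. On $L$, both $a_A$ and $c_A$ are within $3\varepsilon$ of their values at $x$, and hence so is $\chi$. Let $t_L$ be $\chi(x)$ rounded to a multiple of $\varepsilon$.

Consider the list of these pairs over all inner segments. The system (8)–(9) has the solution $\xi=\chi$, $p_A=a_A+c_A$, because

$$|\chi(v)-\chi(u)|+p_A(v)-p_A(u)\le2\bigl(a_A(v)-a_A(u)\bigr)^++2\bigl(c_A(v)-c_A(u)\bigr)^+ .$$

Let $\xi$ be the solution fixed by the algorithm. Then $|\xi-\chi|\le8\varepsilon$ on $\bigcup L$. Every node of $Y^*\cap\{\chi=1\}$ lies on an inner segment. Thus $R_\theta$ satisfies (7) for every $\theta\in[0.6,0.9]$.

By (9), the sum of $|\xi(v)-\xi(u)|$ along an inner segment is at most $2K+2+4\varepsilon$, since the terms in $p_A$ telescope. For $\theta$ uniform in $[0.6,0.9]$, the expected number of arcs of this segment with exactly one end in $R_\theta$ is therefore at most $4(2K+3)$. The other segments avoid $R_\theta$. Counting the removed arcs as well, some $\theta$ gives at most $K'=n_0(8K+13)$ such arcs in total. ∎

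### 4.2. Merging partial solutions.

A *boundary* of a region $R$ is a tuple $\beta=(\beta_A)_{A\in\mathcal A}$, where $\beta_A$ is a set of arcs of $N_A$ with exactly one end in $R$, and $\sum_A|\beta_A|\le K'$.

A set $Y\subseteq R$ of paid nodes *fits* $(R,\beta)$ if, for every $A$, there is an arc set $F_A$ in $N_A[R]$ such that

- $F_A\cup\beta_A$ has net outflow $b_A(v)$ at every $v\in R$, and
- every paid node of $R$ incident to $F_A\cup\beta_A$ belongs to $Y$.

This can be tested by $q$ flow computations.

**LEMMA 4.3.** *Suppose that each $\beta_A$ consists of the arcs of $\Psi_A$ with exactly one end in $R$. Then $Y^*\cap R$ is the lightest set that fits $(R,\beta)$.*

*Proof.* The arcs of $\Psi_A$ inside $R$ show that $Y^*\cap R$ fits. If $Y$ fits, replace these arcs by $F_A$. The net outflow vector remains $b_A$, so $(Y^*-R)\cup Y$ is feasible by Theorem 2.1(ii). The lemma follows from the uniqueness of the optimum. ∎

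For each system listed in Theorem 2.1, the algorithm does the following.

1. Let $\mathcal Y$ be the family of all sets of at most $\Gamma$ paid nodes.
2. For $\rho=1/4,1/2,1,2,\dots$, up to the first value that is at least $w(V)$, update $\mathcal Y$ as follows. For every $R\in\mathcal R_\rho$ and every boundary $\beta$ of $R$, consider the sets $(Y_1\cup\dots\cup Y_j)\cap R$ with $0\le j\le M$ and $Y_1,\dots,Y_j\in\mathcal Y$. Select the lightest of them that fits $(R,\beta)$, if there is one. Then replace $\mathcal Y$ by the family of selected sets.

It returns the lightest feasible set found in any of the final families.

There are polynomially many systems, scales, regions, and boundaries. After an update, $\mathcal Y$ has at most one set for each pair $(R,\beta)$. Since $M$ is bounded, the running time is polynomial.

For correctness, consider a system with properties (i)–(iii). We claim that, after the update at scale $\rho$, the family $\mathcal Y$ contains $Y^*\cap R(\chi)$ for every small cell $\chi$ at scale $\rho$. By Lemmas 4.2 and 4.3, it suffices to show that this set is among those considered for $R(\chi)$.

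If $\rho=1/4$, then $m_{4\rho}=1$ on $Y^*$. So $|Y^*\cap R(\chi)|\le\Gamma$, and the set is in the initial family.

For larger $\rho$, take the cells $\chi_1,\dots,\chi_j$ given by Theorem 3.1. By induction, the sets $Y_i=Y^*\cap R(\chi_i)$ are in $\mathcal Y$ before the update. By (7), every node of $Y^*\cap R(\chi)$ lies in the plateau of some $\chi_i$, and hence in $Y_i$. Therefore

$$(Y_1\cup\dots\cup Y_j)\cap R(\chi)=Y^*\cap R(\chi),$$

which proves the claim.

At the last scale the constant cell $1$ is small, and its region contains $Y^*$ by (7). So $Y^*$ belongs to the final family and is returned. This proves Theorem 1.1. ∎

## 5. Uniform requirements (proof of Theorem 1.2).

Assume that $k\ge1$. Choose an inclusion-minimal set $T'\subseteq U$ such that every terminal outside $T'$ has $k$ edge-disjoint paths to $T'$ in $H$. It can be found by deleting terminals from $U$ one at a time.

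If a cut separates two terminals but does not split $T'$, then one of its sides contains a terminal and misses $T'$. Such a cut already has $k$ edges in $H$. We may therefore drop all requirements except those within $T'$. If $|T'|\le1$, none remain, so suppose that $|T'|\ge2$.

By minimality, every $t\in T'$ is separated from $T'-\{t\}$ in $H$ by fewer than $k$ edges. Among the sets $X\subseteq V_0$ with $X\cap T'=\{t\}$ and least $\deg_H(X)$, let $X_t$ be inclusion-minimal. The inequality

$$\deg_H(X)+\deg_H(X')\ge\deg_H(X-X')+\deg_H(X'-X)$$

shows that the sets $X_t$ are pairwise disjoint. Each must contain an end of one of the $p$ added edges, so $|T'|\le2p$. Each pair lacks at most $p$ paths. The reduced instance thus has deficiency at most $2p^3$, and Theorem 1.1 applies. ∎

## 6. Hardness for deficiency 2 (proof of Theorem 1.3).

Take a 3-SAT formula with $n$ variables and $m$ clauses. Create nodes $x_0,\dots,x_n$ and $y_0,\dots,y_m$ of weight zero. For each of the two literals of variable $i$, add an $x_{i-1}x_i$-path whose interior consists of $m$ nodes of weight 1, separated by nodes of weight zero. If the literal occurs in clause $j$, join the $j$th unit-weight node of its path to $y_{j-1}$ and $y_j$.

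Let $Z_2=\{y_0,\dots,y_m\}$, and let $Z_1$ contain all other nodes of weight zero. Make $x_0$ and $x_n$ adjacent to all of $Z_2$, and make $y_0$ and $y_m$ adjacent to all of $Z_1$. Require $|Z_2|+1$ internally disjoint $x_0x_n$-paths and $|Z_1|+1$ internally disjoint $y_0y_m$-paths.

All nodes of $Z_2$ are common neighbors of $x_0$ and $x_n$. So a set $Y$ of paid nodes meets the first requirement exactly when an $x_0x_n$-path remains after deleting $Z_2$. This means that $Y$ contains all paid nodes of some literal path for each variable. Similarly, $Y$ meets the second requirement exactly when it contains a common neighbor of $y_{j-1}$ and $y_j$ for every $j$. Each pair therefore lacks exactly one path in the free network, and a solution of weight $nm$ exists if and only if the formula is satisfiable.

For the directed variant, replace each node $v$ by an arc $v^-v^+$, with weight $w(v)$ on $v^-$ and zero on $v^+$. Replace each edge $uv$ by the arcs $u^+v^-$ and $v^+u^-$. Impose the same requirements on arc-disjoint paths from $x_0^+$ to $x_n^-$ and from $y_0^+$ to $y_m^-$. Neither the optimum nor the deficiency changes. ∎

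## 7. Open problems.

- Does Theorem 1.2 hold for nonuniform requirements? The reduction to boundedly many terminals in section 5 uses uniformity.
- Can the exponent in Theorem 1.1 be made polynomial in $d$? If only edges have weights, is the problem fixed-parameter tractable in $d$?
- Is there an analogue of Theorem 1.1 for node-weighted edge-covers of a weakly supermodular function given by an oracle, when its sum over any family of disjoint sets is bounded? The fans in section 2 use the graph $H$ itself.

## REFERENCES

[1] A. BELGI AND Z. NUTOV, *Activating $k$ disjoint $st$-paths in $n^{O(k)}$ time*, arXiv:2111.04011, revised version.

[2] A. BELGI AND Z. NUTOV, *Approximating minimum-power $k$ edge-disjoint $st$-paths*, manuscript, 2026, as cited in [1].

[3] J. CHERIYAN, B. LAEKHANUKIT, G. NAVES, AND A. VETTA, *Approximating rooted Steiner networks*, in Proceedings of the 23rd ACM-SIAM Symposium on Discrete Algorithms (SODA), 2012.

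[4] M. CONFORTI, R. HASSIN, AND R. RAVI, *Reconstructing edge-disjoint flow paths*, Oper. Res. Lett., 31 (2003), pp. 273–276.

[5] S. E. DREYFUS AND R. A. WAGNER, *The Steiner problem in graphs*, Networks, 1 (1971), pp. 195–207.

[6] A. E. FELDMANN, A. MUKHERJEE, AND E. J. VAN LEEUWEN, *The parameterized complexity of the survivable network design problem*, arXiv:2111.02295.

[7] A. FRANK, *Augmenting graphs to meet edge-connectivity requirements*, SIAM J. Discrete Math., 5 (1992), pp. 25–53.

[8] K. JAIN, *A factor 2 approximation algorithm for the generalized Steiner network problem*, Combinatorica, 21 (2001), pp. 39–60.

[9] T. KORHONEN AND M. THORUP, *Connectivity augmentation is fixed-parameter tractable*, arXiv:2605.11757, 2026.

[10] G. KORTSARZ, R. KRAUTHGAMER, AND J. R. LEE, *Hardness of approximation for vertex-connectivity network design problems*, SIAM J. Comput., 33 (2004), pp. 704–720.

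[11] B. LIN, *The parameterized complexity of the $k$-biclique problem*, J. ACM, 65 (2018), article 34.

[12] D. MARX AND L. A. VÉGH, *Fixed-parameter algorithms for minimum cost edge-connectivity augmentation*, arXiv:1304.6593.

[13] Z. NUTOV, *Approximating Steiner networks with node-weights*, SIAM J. Comput., 39 (2010), pp. 3001–3022.

[14] J. S. PYM, *The linking of sets in graphs*, J. London Math. Soc., 44 (1969), pp. 542–550.

[15] N. ROBERTSON AND P. D. SEYMOUR, *Graph minors. XIII. The disjoint paths problem*, J. Combin. Theory Ser. B, 63 (1995), pp. 65–110.

[16] J. ZHAO AND M. XIAO, *Algorithms for minimum-sum disjoint paths in undirected graphs*, arXiv:2612.20867, 2026.
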